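\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\lcm}{lcm}

\title{The Idle Time Forced by Short Moldable Tasks\\ with a Linear-Speedup Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent sequential tasks of total size $W$ and largest size $t_{\max}$ can be finished on $m$ processors by time $W/m+t_{\max}$. We ask what the additive term becomes for moldable tasks whose speedup is linear on up to $\delta$ processors, which need not be adjacent. List scheduling gives $O(t_{\max}/\delta)$. We show that, once $m$ and $W/(mt_{\max})$ exceed fixed polynomials in $\delta$, the worst-case term is $t_{\max}/\lcm(1,\dots,\delta)=t_{\max}e^{-(1+o(1))\delta}$, up to a factor polynomial in $\delta$. The task sizes are otherwise arbitrary. For every $m$, the same construction reaches makespan $(1+\epsilon)W/m$ in fully polynomial time, provided that $\delta$ and the slackness $\delta W/(mt_{\max})$ exceed fixed polynomials in $\log(1/\epsilon)$. The earlier bounds need one of these parameters to be of order at least $1/\epsilon$. We also treat throughput maximization under similar conditions, and determine exactly the utilization that can be guaranteed as $m\to\infty$.
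\end{abstract}

\section{Introduction}

A parallel task is rigid, moldable or malleable according to whether its number of processors is set by its owner, set once by the scheduler, or revised during execution. More freedom lets the scheduler keep more processors busy, but resizing a running task is costly to support. For short tasks with linear speedup, malleability removes all idle time. This paper measures how much idle time remains when such tasks are only moldable.

\subsection{General Problem Description}

There are $m$ identical processors and $n$ independent tasks $T_1,\dots,T_n$, released at time zero. A schedule gives $T_j$ a start time and a number $p$ of processors, called its \emph{width}. The task then runs without interruption for time $t_{j,p}$. The total width of the running tasks may never exceed $m$. The processors of a task need not be adjacent, so handing out free processors in the order of start times gives each task a fixed set of them.

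The \emph{size} of $T_j$ is $w_j=t_{j,1}>0$. Throughout, $\delta$ is a given integer with $2\le\delta\le m$ such that every task satisfies
\begin{equation}\label{eq:model}
t_{j,p}=w_j/p\ \text{ for } 1\le p\le\delta,\qquad p\,t_{j,p}\ge w_j\ \text{ for every allowed } p.
\end{equation}
Let $W=\sum_jw_j$, $t_{\max}=\max_jw_j$ and $d=W/m$. Our main objective is to minimize the makespan, whose optimal value $\OPT$ is at least $d$. In the second objective, each task has a value $v_j\ge0$, and we maximize the throughput, that is, the total value of the tasks finished by a deadline $\tau$.

\subsection{Speedup, Slackness, and Motivation}

Two parameters are known to give high utilization.

\smallskip\noindent\textbf{Linear-Speedup Threshold.}
\citet{WL} introduce $(\delta_j,k_j)$-monotonic tasks, whose speedup is linear up to $\delta_j$ processors and sublinear from there to a parallelism bound $k_j$. These tasks satisfy (\ref{eq:model}) with $\delta=\min_j\delta_j$. For $\delta\ge5$, their algorithm guarantees the utilization
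\[
\theta(\delta)=\frac{u+1}{u+2}\Big(1-\frac km\Big),\qquad u=\lceil\sqrt\delta\,\rceil-1,\quad k=\max\nolimits_jk_j .
\]

\smallskip\noindent\textbf{Slackness.}
Following the slackness of \citet{Jain} for malleable tasks, we say that a task set has \emph{slackness at least $s$} if $t_{j,\delta}\le d/s$ for all $j$, or equivalently $\delta d/t_{\max}\ge s$. For $s\ge1$, malleable tasks can be finished at time $d$ exactly, by the wrap-around rule of \citet{McN}.

For moldable tasks there is the list scheduling argument of \citet{Graham}. Divide the processors into \emph{lanes} whose widths lie between some $g$ and $\delta$. Run each task, at full lane width, on the lane that becomes free first. If the tasks placed before $T_j$ have total size $W'$, some lane is free at time $W'/m$, so
\begin{equation}\label{eq:list}
T_j\text{ finishes by time } W'/m+w_j/g .
\end{equation}
With $\lceil m/\delta\rceil$ nearly equal lanes we may take $g=\delta/2$. The makespan is then at most $d+2t_{\max}/\delta\le(1+2/s)d$.

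\smallskip\noindent\textbf{The Question.}
What is gained when $\delta$ and $s$ are both large? List scheduling uses moldability only to make tasks shorter, and it suggests an additive gap of order $t_{\max}/\delta$. However, a task of size one offers all the execution times $1,\frac12,\dots,\frac1\delta$, and sums of these numbers lie very close together. We show that a schedule can exploit this, although the processors of a task must start together and the sizes may be unrelated.

\subsection{Algorithmic Results}

Let $L_h=\lcm(1,\dots,h)$. By the prime number theorem, $L_h=e^{(1+o(1))h}$.

\emph{The main result} determines the additive gap up to a polynomial factor. If $\delta\ge10$, $m\ge11\delta^5$ and $d\ge2000\delta^9t_{\max}$, then
\[
\OPT\le d+5\delta^4\,\frac{t_{\max}}{L_\delta}
\]
(Proposition~\ref{prop:additive}). For each such $\delta$ and $m$, there are instances with arbitrarily large $d/t_{\max}$ and $\OPT\ge d+t_{\max}/(2\delta L_\delta)$ (Proposition~\ref{prop:lower1}).

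\emph{The second result} has no condition on $m$. Let $h=\max\{10,\lceil\log_2(1/\epsilon)\rceil\}$. If $\delta\ge34h^6$ and the slackness is at least $136000h^{15}$, we find a schedule of makespan at most $(1+\epsilon)d$ with $O(n^2\epsilon^{-4}+\log\delta)$ arithmetic operations (Proposition~\ref{prop:allm}). Table~\ref{tab} compares this with earlier work. For a fixed slackness, or for a fixed $\delta$, the worst relative gap $\OPT/d-1$ decreases only polynomially in the other parameter (Section~\ref{sec:limits}). If a deadline $\tau$ satisfies $t_{j,\delta}\le\tau/s$ with $s\ge272000h^{15}$, the same $\delta$ gives a $(1-\epsilon-\frac{\delta}{sm})$-approximation for throughput (Proposition~\ref{prop:throughput}).

\begin{table}[t]
\centering
\caption{Conditions under which the known bounds give ratio $1+\epsilon$ in fully polynomial time. The last row needs both of its conditions.}\label{tab}
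\smallskip
\begin{tabular}{|l|l|l|}\hline
 & Speedup model & Condition\\\hline
\citet{Jansen04} & arbitrary & $\OPT=\Omega(\epsilon^{-3})\,t_{\max}$\\\hline
\citet{JL} & monotonic & $m\ge8n/\epsilon$\\\hline
List scheduling & (\ref{eq:model}) & $s\ge2/\epsilon$\\\hline
\citet{WL} & $(\delta_j,k_j)$-monotonic & $\delta=\Omega(\epsilon^{-2})$, $m=\Omega(k/\epsilon)$\\\hline
This paper & (\ref{eq:model}) & $\delta=\Omega(\log^6\frac1\epsilon)$, $s=\Omega(\log^{15}\frac1\epsilon)$\\\hline
\end{tabular}
\end{table}

\emph{The third result} concerns the regime $m\to\infty$, with $\delta$ and $s$ fixed and $t_{j,\delta}\le\tau/s$. We give an exact formula for the utilization that can be guaranteed in $[0,\tau]$ (Proposition~\ref{prop:limit}). If $s\ge\delta\pi(\delta)$, where $\pi$ counts primes, it is
\[
1-\frac1{\lfloor sL_\delta/\delta\rfloor+1}.
\]
For $\delta=5$ and $s=15$ this is $\frac{180}{181}$. The bound $\theta(5)$, which does not use slackness, tends to $\frac34$.

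The thresholds in the first two results are not optimized and lie far above the parameters of current systems. These results describe how the gap decays, and we make no claim of practical efficiency.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:level} develops an algorithm $Level$, which Section~\ref{sec:apps} applies to the two objectives. Section~\ref{sec:limits} gives the lower bounds and the exact limit.

\section{Related Work}\label{sec:related}

\subsection{Makespan Minimization}

For monotonic tasks, \citet{MRT} give a $(\frac32+\epsilon)$-approximation. Among fast algorithms, the ratio has since been lowered to about $1.4593+\epsilon$ by \citet{JO} and to about $1.4353+\epsilon$ by \citet{EJO}. \citet{DLM} obtain $\frac54$ for identical tasks.

\citet{JT} give a polynomial time approximation scheme when $m$ is polynomial in $n$; the exponent of its running time grows rapidly with $1/\epsilon$. \citet{JL} remove the restriction on $m$ for monotonic tasks, through a fully polynomial scheme for $m\ge8n/\epsilon$. Some condition is needed for a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$, because scheduling sequential tasks is already strongly NP-hard. The asymptotic scheme of \citet{Jansen04} has makespan $(1+\epsilon)\OPT+O(\epsilon^{-2})t_{\max}$.

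The closest work is that of \citet{WL}, from which we take the model and the aim of bounding the utilization. Exponentially small imbalance is known for partitioning \emph{random} numbers between two processors \citep{KKLO}. We know of no earlier worst-case bound of this kind for moldable tasks.

\subsection{Throughput Maximization}

For malleable tasks with linear speedup and individual deadlines, \citet{Jain} obtain the ratio $\frac{m-k}{m}\frac{s-1}{s}$, and \citet{GS} obtain $\frac{m-k}{m}$. Slackness is measured there at each task's own parallelism bound, whereas we measure it at the common threshold $\delta$. For moldable tasks with a common deadline, \citet{WL} obtain $\theta(\delta)$ with no slackness assumption. We reuse their selection of tasks by value density.

\section{Overview of the Approaches}\label{sec:overview}

We set aside a reserve of tasks and list-schedule the others. Each processor is left with its own amount of free time before $d$, and the reserve must fill these amounts almost exactly.

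Suppose first that the reserve tasks have size one. A processor spends time $1/q$ on a task of width $q$. By the Chinese remainder theorem, every large multiple of $1/L_\delta$ is a sum of such pieces. The difficulty is that a piece needs $q-1$ partners at the same moment, while processors with different targets are out of step. We solve it with a \emph{pool} of processors. The pool can borrow one processor during an interval of length $1/q$ and lend one during another, with no idle time. This moves the pieces to integer times, where they can be grouped.

The pool cannot adjust its own free time. We therefore use the construction at both ends of the schedule, with the two halves of the processors taking turns as the pool. Finally, for arbitrary sizes, we form the reserve from many disjoint bundles of tasks with almost equal total sizes.

Two of these ideas have precedents. Writing a shape as a signed sum of tiles, and absorbing the negative tiles into a large box, comes from the algebraic theory of brick packing \citep{Barnes}. The bundles come from the sunflower argument of \citet{ER}, which \citet{ES} applied to equal subset sums.

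\section{The Algorithm $Level$}\label{sec:level}

Fix an integer $h$ with $10\le h\le\delta$, and write $L=L_h$. We use the bounds $2^h\le L\le3^h$, which hold for $h\ge7$ \citep{Nair,Hanson}. Let
\[
H=12h^6,\qquad \rho=\frac{h^3}{2L}\le\frac12 .
\]
Let $\Q$ contain, for each prime up to $h$, its largest power not exceeding $h$. The members of $\Q$ are pairwise coprime and their product is $L$. Put $K=|\Q|\le h-1$, and note that $\sum_{q\in\Q}(q-1)\le h(h-1)/2$.

By the Chinese remainder theorem, every $x\in\frac1L\Z$ has a unique expansion
\begin{equation}\label{eq:expansion}
x=z+\sum_{q\in\Q}\frac{c_q}{q},\qquad z,c_q\in\Z,\quad 0\le c_q<q .
\end{equation}
Here $c_q$ is determined by $c_q\,(L/q)\equiv Lx\pmod q$. In particular, $c_q=0$ when $x\in\frac qL\Z$. We call $z$ the \emph{base} of $x$; it satisfies $x-K<z\le x$.

\subsection{Exchanging Processor Time}

A \emph{unit task} has size one and a width of at most $h$. The \emph{profile} of a set of scheduled tasks is their total width as a function of time. We write $\one_I$ for the indicator of an interval $I$.

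\begin{definition}
A function is \emph{tileable} if it is the profile of a finite set of scheduled unit tasks.
\end{definition}

The number of these tasks is the integral of the function, and sums of tileable functions are tileable. If $q\le h$, $P\ge0$ is a multiple of $q$, and the length of $I$ is a multiple of $1/q$, then $P\one_I$ is tileable by tasks of width $q$. We call it a \emph{$q$-bar}. The function $J_q(x)=\one_{[x,x+1/q)}$ is called a \emph{$q$-piece}.

\begin{lemma}\label{lem:frame}
Let $x\in\frac1L\Z$ have base $z$, and let $P\ge0$ be an integer. Then $(P+h^2)\one_{[z,z+K+2)}-P\one_{[x,x+2)}$ is tileable.
\end{lemma}
\begin{proof}
We enlarge the rectangle $P\one_{[x,x+2)}$ by adding bars, treating each $q\in\Q$ in turn. The current length is an integer, so a $1$-bar raises the height to a multiple of $q$, adding at most $q-1$. Attach $q$-bars of this height on both sides, of length $c_q/q$ on the left and $1-c_q/q$ on the right. The length grows by one.

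At the end the rectangle spans $[z,z+K+2)$ and has height at most $P+h^2$. One more $1$-bar completes it.
\end{proof}

\begin{lemma}\label{lem:step}
Let $p,q\in\Q$ be distinct, let $x$ be real, and let $y\in[0,1)$ be a multiple of $1/p$. Then $pq\,\one_{[x,x+2)}+J_q(x+y)-J_q(x)$ is tileable.
\end{lemma}
\begin{proof}
Let $B=\one_{[x,x+y)}$ and $B'=\one_{[x+1/q,\,x+1/q+y)}$. Both $J_q(x)+B'$ and $B+J_q(x+y)$ equal the indicator of $[x,x+1/q+y)$. Choose $\alpha\in[1,pq]$ with $\alpha\equiv0\pmod q$ and $\alpha\equiv1\pmod p$. Then
\begin{align*}
&(pq-\alpha)J_q(x)+(pq-\alpha+1)B'+(\alpha-1)B+\alpha J_q(x+y)\\
&\qquad=pq\,\one_{[x,x+1/q+y)}+J_q(x+y)-J_q(x).
\end{align*}
On the left, the outer terms are $q$-bars and the middle terms are $p$-bars. Append a $p$-bar of length $1-y$ and a $q$-bar of length $1-1/q$, both of height $pq$.
\end{proof}

\noindent\textbf{Example.}
The identity is easiest to see with $p=3$, $q=2$, $x=0$ and $y=\frac13$. A pool of six processors lends one during $[0,\frac12)$ and borrows one during $[\frac13,\frac56)$. At time $0$, its five remaining processors start a task of width $2$ and a task of width $3$. At time $\frac13$, the three that finish join the borrowed one for two tasks of width $2$. At time $\frac12$, the two that finish join the returning one for a task of width $3$. All finish at time $\frac56$, and none has been idle.

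\begin{lemma}\label{lem:shift}
Let $q\in\Q$, and let $x\in\frac qL\Z$ have base $z$. Then $2h^3\one_{[z,z+K+2)}+J_q(x)-J_q(z)$ is tileable.
\end{lemma}
\begin{proof}
Since $c_q=0$, adding the other terms of (\ref{eq:expansion}) one at a time gives $z=x_0,x_1,\dots,x_{K-1}=x$. All these numbers have base $z$, and each difference $x_i-x_{i-1}$ is $c_p/p$ for some $p\ne q$. Add Lemma~\ref{lem:step} at $x_{i-1}$ to Lemma~\ref{lem:frame} at $x_{i-1}$ with $P=pq$. This shows that
\[
(pq+h^2)\one_{[z,z+K+2)}+J_q(x_i)-J_q(x_{i-1})
\]
is tileable. Sum over $i$. The heights total at most $2h^3$, and a $1$-bar supplies the difference.
\end{proof}

\subsection{Filling Prescribed Amounts of Free Time}

In the next proposition, $N$ processors form the pool and $M$ processors have individual targets.

\begin{proposition}\label{prop:fill}
Let $N\ge5h^5$ and $M\le3N$ be positive integers. Let $y_1,\dots,y_M\ge H$ be real numbers whose sum is an integer. Then $NH+\sum_iy_i$ unit tasks can be scheduled with a profile that is at most
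\[
N\one_{[0,H)}+\sum_{i=1}^M\one_{[0,\,y_i+\rho)} .
\]
\end{proposition}
\begin{proof}
Round each $y_i$ up or down to a multiple $y_i'$ of $1/L$, preserving the sum. Then $H\le y_i'\le y_i+1/L$. Write $y_i'=z_i+\sum_qc_{i,q}/q$ as in (\ref{eq:expansion}). Since $\sum_iy_i'$ is an integer,
\begin{equation}\label{eq:div}
q\ \text{ divides }\ \textstyle\sum_ic_{i,q}\qquad\text{for each } q\in\Q .
\end{equation}

\emph{Placing the pieces.} Let $o_i=h+3h\,(i\bmod4h^5)$, so that $o_i\le H-2h<z_i$. On processor $i$, place the following in order:
\begin{itemize}
\item $o_i$ unit tasks of width one;
\item $c_{i,q}$ $q$-pieces for each $q\in\Q$, each delayed just enough to start at a multiple of $q/L$;
\item $z_i-o_i$ further unit tasks of width one.
\end{itemize}
There are at most $h(h-1)/2$ pieces, and each is delayed by less than $h/L$. The total delay is at most $\rho-1/L$, so processor $i$ ends by $y_i+\rho$.

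Let $S$ be the sum of all the pieces. It remains to show that $N\one_{[0,H)}+S$ is tileable. Together with the tasks of width one, this gives a profile within the stated bound whose integral is $NH+\sum_iy_i$.

\emph{Moving the pieces to integer times.} Let $S_0$ be obtained from $S$ by moving each piece to the base of its start time. Summing Lemma~\ref{lem:shift} over the pieces shows that
\begin{equation}\label{eq:F1}
F_1+S-S_0\ \text{ is tileable},
\end{equation}
where $F_1$ is the sum of the rectangles $2h^3\one_{[z,z+K+2)}$.

The pieces of processor $i$ start in $[o_i,o_i+K+1)$, so their bases lie in $[o_i-K,o_i+K]$. Their rectangles therefore lie in the window $[o_i-h,o_i+2h)$, and their heights total at most $h^5$. The $4h^5$ possible windows partition $[0,H)$, and each belongs to at most $\lceil M/(4h^5)\rceil$ processors. Hence $F_1$ vanishes outside $[0,H)$ and $F_1\le\frac34N+h^5$.

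\emph{Grouping the pieces.} Fix $q$ and sort the $q$-pieces of $S_0$ by start time. By (\ref{eq:div}), the list splits into consecutive groups of $q$ pieces. For a group with integer start times $a_1\le\dots\le a_q$,
\[
\sum_{l=1}^qJ_q(a_l)+\sum_{l=1}^q\one_{[a_1,a_l)}
=qJ_q(a_1)+\sum_{l=1}^q\one_{[a_1+1/q,\;a_l+1/q)} .
\]
The right side is a $q$-bar plus $1$-bars. The second sum on the left is at most $q\one_{[a_1,a_q)}$, and for fixed $q$ the intervals $[a_1,a_q)$ of different groups are disjoint subsets of $[0,H)$. Let $F_2$ be the total of these second sums over all groups and all $q$. Then $F_2\le\sum_qq\le h^2$, and
\begin{equation}\label{eq:F2}
F_2+S_0\ \text{ is tileable}.
\end{equation}

Since $N\ge5h^5$, the function $N\one_{[0,H)}-F_1-F_2$ is nonnegative. It takes integer values and changes only at integer times, so it is a sum of $1$-bars. Adding it to (\ref{eq:F1}) and (\ref{eq:F2}) gives $N\one_{[0,H)}+S$.
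\end{proof}

\subsection{Using Both Ends of the Schedule}

A task may be too large to run on one processor, so we group the processors into \emph{machines}. We allow several machine widths, because a single width need not divide $m$.

\begin{definition}
A \emph{$g$-layout} of $m$ is a representation $m=\sum_{i=1}^rM_ig_i$ in positive integers such that
\[
M_i\ge11h^5,\qquad g\le g_i\le3g,\qquad hg_i\le\delta
\]
for all $i$, and $g_{i+1}$ divides $2g_i$ for $i<r$. \emph{Block} $i$ consists of $M_i$ machines of $g_i$ processors each.
\end{definition}

The main result needs only the case $r=g=g_1=1$.

\begin{proposition}\label{prop:balance}
Let $m$ have a $g$-layout. Suppose that a task set of total size $W$ consists of $G$ reserve tasks of size $a$ and other tasks of size at most one, where
\[
G\ge(2H+2+1/a)\,m/g .
\]
Then it can be finished by time $W/m+2\rho a/g$, using widths of at most $\delta$.
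\end{proposition}
\begin{proof}
\emph{Lanes.} In block $i$, one machine forms a lane $C_{2i-1}$. If $i<r$, two more machines together form a lane $C_{2i}$. We call the lanes $C_l$ \emph{bridges}. Every other machine of the block is a lane of its own. Divide these lanes into sets $\mathcal A_i$ and $\mathcal B_i$ whose cardinalities differ by at most one; both are at least $5h^5$. All lane widths lie between $g$ and $\delta$.

List-schedule the non-reserve tasks on the lanes, and call the tasks of one lane its \emph{stack}. By (\ref{eq:list}), every lane has free time at least
\[
Ga/m-1/g\ge(2H+2)\,a/g
\]
before $W/m$. The free area, that is, the sum over the lanes of width times free time, is exactly $Ga$.

\emph{Regions.} We share the free time among regions $\Gamma_1,\dots,\Gamma_{2r}$. Each lane of $\mathcal A_i$ gives time $Ha/g_i$ to $\Gamma_{2i-1}$ and the rest to $\Gamma_{2i}$. Each lane of $\mathcal B_i$ gives time $Ha/g_i$ to $\Gamma_{2i}$ and the rest to $\Gamma_{2i-1}$. The bridge $C_l$ gives half of its free time to $\Gamma_l$ and half to $\Gamma_{l+1}$.

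For $l=1,\dots,2r-1$ in turn, transfer an area smaller than $a$ from $\Gamma_l$ to $\Gamma_{l+1}$ within $C_l$, so that the area of $\Gamma_l$ becomes a multiple of $a$. The area of $\Gamma_{2r}$ is then a multiple of $a$ too. A transfer changes a share by a time smaller than $a/g$. Thus every share, except those fixed at $Ha/g_i$, lasts at least $Ha/g$.

\emph{Filling a region.} Consider $\Gamma_{2i-1}$ or $\Gamma_{2i}$. Count processors in units of $g_i$ and time in units of $a/g_i$. Since $hg_i\le\delta$, the reserve tasks become unit tasks. The region meets one or two bridges. Their widths are among $2g_{i-1},g_i,2g_i$, so they are multiples of $g_i$ and total at most $7g_i$.

Take $\mathcal A_i$ as the pool for $\Gamma_{2i-1}$, and $\mathcal B_i$ for $\Gamma_{2i}$. In the new units there are $N\ge5h^5$ processors with share $H$, and at most $N+8\le3N$ others with shares of at least $H$. The shares sum to an integer. Proposition~\ref{prop:fill} schedules reserve tasks whose total size equals the area of the region. In the original units, it extends each share by at most $\rho a/g$. Over all regions, it schedules exactly $G$ tasks.

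\emph{Assembly.} Start the schedules of the odd regions at time zero. Reverse those of the even regions in time, and let them end at $W/m+2\rho a/g$. Each lane meets exactly one odd and one even region, and its stack fits between the two extended shares. The total profile is therefore at most the sum of the lane widths, which is $m$.
\end{proof}

\subsection{Task Bundling}

The next lemma is the sunflower argument in algorithmic form.

\begin{lemma}\label{lem:bundle}
Let $\kappa,R,G$ be positive integers with $2^\kappa>\kappa R$. Given $n'=2\kappa^2G$ items with integer weights in $[1,R]$, we can find $G$ disjoint nonempty sets of at most $\kappa$ items each, all of the same total weight, with $O(n'^2\kappa^4R^2)$ operations.
\end{lemma}
\begin{proof}
For each $1\le i\le\kappa$ and $1\le\sigma\le\kappa R$, greedily collect disjoint $i$-element sets of weight $\sigma$, until there are $G$ of them or no further set exists. Each search is a subset-sum dynamic program over cardinality and weight, and takes $O(n'\kappa^2R)$ operations.

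Suppose that no collection reaches $G$ sets. Let $N_i$ be the largest number of $i$-element sets with a common weight, so $N_0=1$. Every $i$-element set of weight $\sigma$ meets the collection for $(i,\sigma)$, which covers at most $iG$ items. Hence $N_i\le iG\,N_{i-1}$, and $N_\kappa\le(\kappa G)^\kappa$. This contradicts
\[
N_\kappa\ge\frac1{\kappa R}\binom{2\kappa^2G}{\kappa}\ge\frac{(2\kappa G)^\kappa}{\kappa R}>(\kappa G)^\kappa .\qedhere
\]
\end{proof}

\subsection{Algorithm Description and Analysis}

Given a $g$-layout, $Level$ scales time so that $t_{\max}=1$ and proceeds as follows.
\begin{enumerate}
\item Call a task \emph{tiny} if its size is at most $1/L$. If the tiny tasks have total size at least $m/g$, list-schedule all tasks on the machines, with the tiny ones last, and stop.
\item Otherwise, divide the non-tiny tasks into the size classes $(b/2,b]$ for $b=1,\frac12,\dots,2^{1-2h}$. Choose a class of largest total size, and set
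\[
\kappa=4h,\qquad R=h^5L,\qquad G=\big\lfloor25h^6m/(gb)\big\rfloor .
\]
\item Take $2\kappa^2G$ tasks of this class and give them the weights $\lceil w_jR/b\rceil$. Use Lemma~\ref{lem:bundle} to find $G$ disjoint bundles of a common weight $\sigma$. Replace each bundle by one reserve task of size $a=\sigma b/R$.
\item Apply Proposition~\ref{prop:balance}. Run the members of each bundle one after another on the processors of its reserve task.
\end{enumerate}

\begin{proposition}\label{prop:level}
If $m$ has a $g$-layout and $d\ge2000h^9t_{\max}/g$, then $Level$ produces a schedule of makespan at most
\[
d+\frac{5h^4}{g}\cdot\frac{t_{\max}}{L}
\]
with $n^2L^2h^{O(1)}$ arithmetic operations.
\end{proposition}
\begin{proof}
Let $t_{\max}=1$. If $Level$ stops in Step 1, then by (\ref{eq:list}) the non-tiny tasks finish by $(W-m/g)/m+1/g=d$, and the tiny ones by $d+1/(gL)$.

Otherwise, the $2h$ classes cover all non-tiny tasks, since $L\le4^h$. The chosen class has total size at least $(2000h^9-1)m/(2hg)\ge800h^8m/g$. It thus contains at least $800h^8m/(gb)\ge2\kappa^2G$ tasks. For $h\ge10$ we have $2^\kappa=16^h>4h^6\,3^h\ge\kappa R$, so Lemma~\ref{lem:bundle} applies.

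The reserve size satisfies $b/2<a\le\kappa b\le4h$. Since $b\le1$ and $m/(gb)\ge1$,
\[
G\ge(25h^6-1)\frac m{gb}\ge(2H+4)\frac m{gb}\ge\Big(2H+2+\frac1a\Big)\frac mg ,
\]
so Proposition~\ref{prop:balance} applies.

Each bundle has total size between $a-\kappa b/R$ and $a$. It therefore fits in the place of its reserve task, and the replacement raises $W/m$ by at most
\[
\frac{G\kappa b}{Rm}\le\frac{100h^2}{gL}\le\frac{h^4}{gL}.
\]
Proposition~\ref{prop:balance} adds $2\rho a/g\le4h^4/(gL)$, which gives the makespan bound.

There are at most $m/g\le W\le n$ machines, and every tiling above is an explicit sum of bars. Thus Steps 1, 2 and 4 take $n^2h^{O(1)}$ operations. Step 3 takes $n^2L^2h^{O(1)}$ by Lemma~\ref{lem:bundle}.
\end{proof}

\section{Application to Two Objectives}\label{sec:apps}

\subsection{Makespan Minimization}

\begin{proposition}\label{prop:additive}
Let $10\le h\le\delta$, $m\ge11h^5$ and $d\ge2000h^9t_{\max}$. Then a schedule of makespan at most $d+5h^4t_{\max}/L_h$ can be found with $n^2L_h^2h^{O(1)}$ arithmetic operations.
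\end{proposition}
\begin{proof}
A single block of $m$ machines of width one is a $1$-layout. Apply Proposition~\ref{prop:level}.
\end{proof}

The case $h=\delta$ is the main result. We next use several blocks to remove the condition on $m$.

\begin{proposition}\label{prop:allm}
Let $0<\epsilon<1$ and $h=\max\{10,\lceil\log_2(1/\epsilon)\rceil\}$. Suppose that $\delta\ge34h^6$ and that the slackness is at least $136000h^{15}$. Then a schedule of makespan at most $(1+\epsilon)d\le(1+\epsilon)\OPT$ can be found with $O(n^2\epsilon^{-4}+\log\delta)$ arithmetic operations.
\end{proposition}
\begin{proof}
Let $g=2^\ell$ be the largest power of two with $34h^6g\le\delta$, and let $r=\min\{h,\ell+1\}$. Put $g_r=g$. For $i=r,\dots,2$, put $g_{i-1}=g_i/2$ if $g_i\ge2g$, and $g_{i-1}=3g_i/2$ otherwise. By induction, $g\le g_i<3g$ and $g_i$ is an odd multiple of $2^{\ell-r+i}$. Moreover, $g_i$ divides $2g_{i-1}$, and $hg_i\le\delta$.

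Let $m'$ be the largest multiple of $2^{\ell-r+1}$ not exceeding $m$. Since $m\ge\delta$, we have $m'\ge34h^6g$. We build a $g$-layout of $m'$, starting with $M_i=11h^5$ for all $i$.

For $i=1,\dots,r-1$, increase $M_i$ by one if the number of unassigned processors is an odd multiple of $2^{\ell-r+i}$. After step $i$, that number is divisible by $2^{\ell-r+i+1}$. In all, we have assigned at most $3gh(11h^5+1)\le34h^6g\le m'$ processors. The number remaining is a multiple of $g_r$, and we add them to block $r$.

Either $m'=m$, or $r=h$ and $m-m'<2^{1-h}g$. In both cases $W/m'\le(1+\epsilon/2)d$. Since $\delta<68h^6g$, the slackness assumption gives
\[
W/m'\ge d\ge2000h^9t_{\max}/g .
\]
So Proposition~\ref{prop:level} applies on $m'$ processors. Its additive term is at most $d/(400h^5L_h)\le\epsilon d/2$, because $L_h\ge2^h\ge1/\epsilon$. Finally, $L_h^2h^{O(1)}\le9^hh^{O(1)}=O(\epsilon^{-4})$.
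\end{proof}

The standing assumption $m\ge\delta$ costs nothing. If the speedup is linear up to $m$, running every task on all processors gives makespan $d$.

\subsection{Throughput Maximization with a Common Deadline}

\begin{proposition}\label{prop:throughput}
Let $\epsilon$, $h$ and $\delta$ be as in Proposition~\ref{prop:allm}. Suppose that $t_{j,\delta}\le\tau/s$ for all $j$, where $s\ge272000h^{15}$. Then throughput has a $\big(1-\epsilon-\frac\delta{sm}\big)$-approximation with the same running time.
\end{proposition}
\begin{proof}
Sort the tasks by non-increasing $v_j/w_j$, and accept the longest prefix whose total size $W'$ is at most $m\tau/(1+\epsilon)$. If $W'\le m\tau/2$, list scheduling finishes it by $\tau/2+2\tau/s\le\tau$. Otherwise the prefix has slackness at least $s/2$, and Proposition~\ref{prop:allm} finishes it by $\tau$.

If all tasks are accepted, the solution is optimal. If not, then $W'\ge(1-\epsilon-\frac\delta{sm})m\tau$, because each size is at most $\delta\tau/s$. By (\ref{eq:model}), every feasible set has total size at most $m\tau$. The prefix consists of the densest tasks, so its value is at least $W'/(m\tau)$ times the value of any feasible set.
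\end{proof}

\section{Limits on the Utilization}\label{sec:limits}

All instances constructed in this section have $\delta_j=k_j=\delta$, so no width exceeds $\delta$. The bounds concern the idle time of optimal schedules and are not hardness results.

We use a standard observation. Fix the processors of every task and the order of the tasks on every processor, and start each task as early as possible. The makespan does not increase, and it becomes a sum of execution times of distinct tasks.

\begin{proposition}\label{prop:lower1}
For all integers $\delta\ge2$, $m\ge2\delta$ and $\lambda\ge1$, there is an instance with $t_{\max}=1$, $\lambda<d\le\lambda+1$ and $\OPT\ge d+1/(2\delta L_\delta)$.
\end{proposition}
\begin{proof}
Write $L=L_\delta$. Take $\lambda m$ tasks of size one and one task of size $1/L$, so that $d=\lambda+1/(mL)$. By the observation, $\OPT$ equals $i/L$ or $i/L+1/(pL)$ for integers $i$ and $1\le p\le\delta$. The smallest such number above $\lambda$ is $\lambda+1/(\delta L)$. Hence $\OPT-d\ge(1/\delta-1/m)/L\ge1/(2\delta L)$.
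\end{proof}

Thus Proposition~\ref{prop:additive} with $h=\delta$ is tight within a factor of $10\delta^5$. Taking $\lambda=\lceil s/\delta\rceil$ also shows that, for fixed $\delta$, the relative gap can be $\Omega(1/s)$. The next bound covers fixed $s$.

\begin{proposition}\label{prop:lower2}
There is an absolute constant $c$ such that, for all $\delta\ge2$ and $s\ge1$, some instance with $\delta<m\le2\delta$ and slackness at least $s$ has
\[
\OPT\ge\big(1+(s\delta)^{-c\sqrt s}\big)\,d .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Consider all $m$ and all instances with threshold $\delta=x$ and slackness at least $x$. By Propositions~\ref{prop:allm} and~\ref{prop:lower2}, as $x\to\infty$ the supremum of $\OPT/d-1$ lies between $\exp(-O(\sqrt x\log x))$ and $\exp(-\Omega(x^{1/15}))$. A bound that is uniform in $m$ must therefore have the stretched exponential form of Proposition~\ref{prop:allm}.

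For $m\to\infty$ there is an exact answer. Let $\theta_m(\delta,s)$ be the supremum of all $\theta$ such that every task set satisfying (\ref{eq:model}), with all $t_{j,\delta}\le\tau/s$ and $W\le\theta m\tau$, can be finished by time $\tau$. Let $E(x)$ be the largest number not exceeding $x$ that is a sum of numbers from $\{1,\frac12,\dots,\frac1\delta\}$, with repetitions allowed.

\begin{proposition}\label{prop:limit}
For fixed $\delta\ge2$ and $s\ge1$,
\[
\lim_{m\to\infty}\theta_m(\delta,s)=\inf_{x\ge s/\delta}\frac{E(x)}x .
\]
If $s\ge\delta\pi(\delta)$, this equals $1-1/(\lfloor sL_\delta/\delta\rfloor+1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\section{Conclusions}

When the number of processors and the load $d/t_{\max}$ are polynomially large in $\delta$, linear speedup up to $\delta$ reduces the worst-case additive gap from $t_{\max}$ to $t_{\max}/\lcm(1,\dots,\delta)$, up to a polynomial factor. For every number of processors, a threshold and a slackness that are polylogarithmic in $1/\epsilon$ suffice for a fully polynomial $(1+\epsilon)$-approximation.

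Two questions remain open. The exponent in the bound that is uniform in $m$ is only known to lie between $\frac1{15}$ and $\frac12$. Also, our exchanges regroup processors freely, and we do not know whether similar bounds hold when each task needs adjacent processors.

\appendix

\section{Proof of Proposition~\ref{prop:lower2}}\label{app:lower}

We use slightly perturbed tasks of size one. A schedule with very little idle time defines a graph. Divisibility rules out graphs with few cycles, and randomness rules out graphs with many.

By Bertrand's postulate, there is a prime $m$ with $\delta<m\le2\delta$. Choose $n\in\{\lceil4s\rceil,\lceil4s\rceil+1\}$ not divisible by $m$, and set
\[
\nu=\lceil\sqrt n\,\rceil,\qquad Z=(n+1)^2\delta,\qquad \zeta=\frac{\delta^{-4\nu}}{2n},\qquad \eta=\frac{\zeta Z^{-\nu}}{4n\delta}.
\]
Draw the sizes independently and uniformly from $[1,1+\zeta]$. The slackness is at least $\delta n/(2m)\ge n/4\ge s$.

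Suppose that a schedule with widths $p_j$ has makespan below $d+\eta/m$. The moments before the makespan at which some processor is idle then have total length below $\eta$. Cut them out of the time axis. Each task loses less than $\eta<1/\delta$ of its duration, so its duration stays positive, and exactly $m$ processors are now busy throughout.

Form a directed multigraph whose vertices are the resulting start and finish times. The task $T_j$ is an edge from its start to its finish. The widths form a flow of value $m$ from the first vertex to the last. Every vertex but the last has an outgoing edge, so the graph is connected and has $V\le n+1$ vertices. Let $\mu=n-V+1$. Around any cycle of the underlying undirected graph, the shortened durations sum to zero when signed by direction. Hence
\begin{equation}\label{eq:cycle}
\Big|\sum_{j\in\text{cycle}}\pm\frac{w_j}{p_j}\Big|<n\eta .
\end{equation}

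\emph{The case $\mu<\nu$ is impossible.} At an inner vertex of degree two, the two edges have equal width. So every width that occurs also occurs on an edge leaving the first vertex or an inner vertex of degree at least three. Such an inner vertex $v$ has at most $\deg v-1\le2(\deg v-2)$ outgoing edges. Also
\[
(\deg(\text{first})-1)+(\deg(\text{last})-1)+\sum_{v\text{ inner}}(\deg v-2)=2\mu .
\]
There are therefore at most $4\mu+1\le4\nu$ distinct widths, and their product $P$ is at most $\delta^{4\nu}$.

Around any cycle, $\sum\pm1/p_j$ is a multiple of $1/P$. By (\ref{eq:cycle}), its absolute value is below $n(\eta+\zeta)\le\delta^{-4\nu}$, so it is zero. Hence there is a function $\varphi$ from the vertices to $\frac1P\Z$ that increases by $1/p_j$ along each edge $j$. Flow conservation gives
\[
n=\sum_jp_j\cdot\frac1{p_j}=m\big(\varphi(\text{last})-\varphi(\text{first})\big).
\]
So $m$ divides $nP$. This is impossible, because $m$ is a prime larger than $\delta$ that does not divide $n$.

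\emph{The case $\mu\ge\nu$ is unlikely.} Number the vertices from $1$ to $V$. There are at most $Z^n$ ways to give every task two endpoints and a width. Fix one that yields a connected graph with $\mu\ge\nu$, choose a spanning tree, and condition on the sizes of the tree edges.

For each of the other $\mu$ edges, (\ref{eq:cycle}) on its fundamental cycle confines its size to an interval of length at most $2n\delta\eta$. All these conditions hold with probability at most
\[
(2n\delta\eta/\zeta)^\nu=(Z^{-\nu}/2)^\nu\le Z^{-n}/2 .
\]

By the union bound, some choice of sizes has $\OPT\ge d+\eta/m=(1+\eta/W)d$. Since $W\le2n$, $n\le6s$ and $s\delta\ge2$, we have $\eta/W\ge(s\delta)^{-c\sqrt s}$ for an absolute constant $c$. \qed

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Scale so that $\tau=1$, and let $\theta$ denote the infimum. Since $\lfloor\delta x\rfloor/\delta\le E(x)\le x$, we have $\frac12\le\theta\le1$.

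\emph{Upper bound.} Fix $x\ge s/\delta$ and take tasks of size $1/x$. If they can be finished by time one, the observation in Section~\ref{sec:limits} shows that they can be finished by $E(x)/x$. Their number is then at most $mE(x)$. So $\lfloor mE(x)\rfloor+1$ such tasks cannot be finished, and $\theta_m\le E(x)/x+1/(mx)$. Hence $\limsup_m\theta_m\le\theta$.

\emph{Lower bound.} We use standard geometric rounding. Fix $\xi\in(0,1)$. Round each size above $\xi$ up to the nearest number $(\delta/s)(1+\xi)^{-i}$ with an integer $i\ge0$. The number of rounded sizes is bounded independently of $m$.

Consider one rounded size $1/x$, where $x\ge s/\delta$, and let its tasks have total rounded size $W_x$. Write $E(x)=\sum_i1/p_i$ with all $p_i\le\delta$. Give these tasks $\lceil W_x/\theta\rceil+\delta$ processors, and run them in consecutive rounds. Round $i$ lasts $1/(xp_i)$ and holds as many tasks of width $p_i$ as fit. The rounds end at $E(x)/x\le1$. A full round leaves fewer than $\delta$ processors idle, so the rounds have room for total size at least $(W_x/\theta)E(x)/x\ge W_x$.

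The tasks of size at most $\xi$, of total size $W_0$, fit greedily on at most $W_0/(1-\xi)+1$ further processors at width one. In all we use at most $W/((1-\xi)\theta)+O(1)$ processors, where the constant depends only on $\delta$, $s$ and $\xi$. Hence $\liminf_m\theta_m\ge(1-\xi)\theta$ for every $\xi$.

\emph{The closed form.} The expansion (\ref{eq:expansion}) is valid for $h=\delta\ge2$, with $K=\pi(\delta)$. It shows that every multiple of $1/L_\delta$ that is at least $\pi(\delta)$ has a nonnegative base, and is thus a sum of the allowed reciprocals. If $s\ge\delta\pi(\delta)$, it follows that $E(x)=\lfloor xL_\delta\rfloor/L_\delta$ for all $x\ge s/\delta$. The infimum of $\lfloor y\rfloor/y$ over $y\ge sL_\delta/\delta$ is $1-1/(\lfloor sL_\delta/\delta\rfloor+1)$. \qed

\end{document}
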